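# Tracking Without an Equilibrium Speed: A Criterion, Sharp Gains, and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonautonomous systems in $\mathbb R^n$ whose frozen vector fields decrease the distance to their moving zero sets at a rate $\kappa$. Saoud's tracking theorem for such systems requires the sets to move with a locally integrable speed. We remove this requirement. For solutions that stay, with a margin, in the region where the decay holds, we bound the tracking error by the retraction of the sets over windows of length $h$. The sets may be nonconvex and may move discontinuously. The limit $h\to0$ recovers the known bound for solutions in an open ball. If the decay and a Lipschitz bound $L$ hold on a whole tube around the sets, uniform asymptotic tracking is equivalent to the vanishing of the retraction over unit windows. If they hold globally and $n\ge2$, the worst ultimate error under a concave modulus of motion $\omega$ is $(L/\kappa)^2\omega(\kappa/L^2)$, up to absolute constants. If the velocity is only bounded by $L$ times the distance, a window estimate still holds for convex sets, and for arbitrary closed sets when $L<\sqrt2\,\kappa$. The constant $\sqrt2$ is optimal. In each of these settings, confined unforced solutions have finite length when the averaged retraction is integrable.

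**Keywords:** Nonautonomous systems; Moving equilibrium sets; Tracking; Retraction; Finite length.

**MSC:** 34D20, 34D05, 34D10, 93D09.

## 1. Introduction

When the equilibria of a system form a continuum, the natural error is the distance to that continuum. For a fixed set, Lyapunov theory explains when this distance vanishes and when trajectories settle at a point; see [6] and the arc-length tests of [1]. In resource allocation and time-varying optimization the set moves, and one asks how closely the state can follow it.

In continuous time, the usual answer involves a derivative of the motion. Bounds of this type are known for contracting dynamics [5], for absolutely continuous optimizers [13], and for the affine solution sets of primal-dual dynamics [3]. In discrete time, the derivative is replaced by the drift during one step [8]. The closest result, which covers arbitrary closed sets, is due to Saoud [11, Theorem 4.6]. Consider $\dot x=f(t,x)+u(t)$, and let $\mathbf d(t)$ be the distance from $x(t)$ to the zero set $E(t)$ of $f(t,\cdot)$. Suppose that each frozen field decreases the distance to its zero set at rate $\kappa$, and that $E(t)$ has a locally integrable speed $v_{E,R}$ on the ball of radius $R$. Then confined solutions satisfy

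$$\mathbf d(t)\le e^{-\kappa(t-t_0)}\mathbf d(t_0)+\int_{t_0}^te^{-\kappa(t-s)}\bigl(v_{E,R}(s)+\|u(s)\|\bigr)\,ds. \tag{1.1}$$

It is also shown in [11] that the resulting tracking condition is the best one that involves only the speed, but that a given system may track without satisfying it. Moreover, (1.1) does not apply to sets that jump or move along nowhere differentiable paths.

Our aim is to dispense with the speed. We use instead the *retraction* $\delta(s,t)$, which measures how far $E(t)$ has withdrawn from $E(s)$ after the latter is translated by $\int_s^tu$. Its normalized average over a window of length $h$ is denoted by $v_h$.

We obtain four results, all under the frozen decay condition.

First, Theorem 4.1 bounds $\mathbf d$ in terms of $v_h$ for solutions that stay in the region of decay with a margin. On bounded regions, it needs only the Carathéodory conditions already assumed in [11]. Letting $h\to0$ gives (1.1) for solutions in the open ball.

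Second, suppose that $\|f\|$ is at most $L$ times the distance to $E(t)$. The constants are then uniform in time if the fields are $L$-Lipschitz, if the sets are convex, or if $L<\sqrt2\,\kappa$ (Theorems 4.1 and 4.3). At $L=\sqrt2\,\kappa$, tracking can fail even though the sets converge in the Hausdorff distance (Proposition 4.4).

Third, in each of these three cases, with the hypotheses holding on a whole tube, we give a necessary and sufficient condition for uniform tracking by each individual system (Theorem 4.5).

Finally, for globally Lipschitz fields with global decay and $n\ge2$, we determine the worst ultimate error for every concave modulus of motion, up to absolute constants (Theorem 5.1). The motion matters only through its size at the time scale $\kappa/L^2$. We also obtain finite length without an integrable speed in the three cases above (Theorem 5.3).

For the fixed set $E=\{0\}$, our criterion is the condition on diminishing perturbations of Strauss and Yorke [12]. A single smoothly moving equilibrium reduces to that case by a translation, but a set that changes shape does not. Several of our tools are classical. One-sided set motion comes from Moreau [10], and averaging a Lyapunov function over a time window is a familiar device [9]. The sup-convolution in Section 4.2 is that of [7], and the lower bound on generalized gradients used there is the idea behind the $\mu$-reach [2]. The step $\kappa/L^2$ is familiar from the forward method for strongly monotone operators; see [5, Theorem 7]. The key new estimate, Lemma 3.2, shows that the present field also decreases the distance to *past* equilibrium sets, up to an error that the averaging absorbs.

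Section 2 sets up the framework, and Section 3 contains the two basic lemmas. Tracking is treated in Section 4, and sharp gains and finite length in Section 5. Examples and concluding remarks follow in Sections 6 and 7.

## 2. Notation and Framework

We work in Euclidean $\mathbb R^n$. The closed ball with center $x$ and radius $\rho$ is $\overline{\mathbb B}(x,\rho)$, and we put $B_R=\overline{\mathbb B}(0,R)$ and $B_\infty=\mathbb R^n$. We write $a_+=\max\{a,0\}$, $a_-=(-a)_+$, and
$$D^+\psi(x;b)=\limsup_{\sigma\downarrow0}\frac{\psi(x+\sigma b)-\psi(x)}{\sigma}.$$

For a nonempty closed set $A$, let $d_A$ be its distance function and $P_A(y)$ the set of its points nearest to $y$. Expanding $\|y+b-q\|^2$ for $q\in P_A(y)$ and taking convex combinations gives

$$d_A(y+b)^2\le d_A(y)^2+2\langle\xi,b\rangle+\|b\|^2,\qquad \xi\in y-\operatorname{co}P_A(y). \tag{2.1}$$

We also use Danskin's formula [4]:

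$$\lim_{\sigma\downarrow0}\frac{d_A(y+\sigma b)^2-d_A(y)^2}{\sigma}=2\min_{q\in P_A(y)}\langle y-q,b\rangle. \tag{2.2}$$

The system under study is

$$\dot x(t)=f(t,x(t))+u(t),\qquad t\ge t_0,\qquad u\in L^1_{\rm loc}. \tag{P}$$

As in [11], $f$ satisfies the local Carathéodory conditions. That is, $f$ is measurable in $t$, and for each compact $K$ there are $m_K,\ell_K\in L^1_{\rm loc}$ such that, for almost every $t$, the map $f(t,\cdot)$ is bounded by $m_K(t)$ and is $\ell_K(t)$-Lipschitz on $K$. The set $E(t)=\{z:f(t,z)=0\}$ is assumed nonempty and closed for every $t$. The tracking error is $\mathbf d(t)=d_{E(t)}(x(t))$.

No continuity of $E$ is assumed. For almost every $t$, we have $d_{E(t)}(z)\le c$ exactly when $\|f(t,\cdot)\|$ has infimum zero on a countable dense subset of $\overline{\mathbb B}(z,c)$. Hence $d_{E(t)}(z)$ is measurable in $t$. Since it is also continuous in $z$, the integrands below are measurable.

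Fix $\kappa>0$ and $R,r\in(0,\infty]$, and set
$$\Omega(t)=\{z\in B_R:d_{E(t)}(z)<r\}.$$
Let $\ell\ge\kappa$ be locally integrable. Each of the following conditions is understood to hold for all $t$ outside one null set:

$$D^+d_{E(t)}(z;f(t,z))\le-\kappa\, d_{E(t)}(z)\quad\text{for }z\in\Omega(t)\setminus E(t), \tag{FD}$$

$$\|f(t,z)\|\le\ell(t)\,d_{E(t)}(z)\quad\text{for }z\in\Omega(t), \tag{VD}$$

$$f(t,\cdot)\text{ is }\ell(t)\text{-Lipschitz on }\Omega(t), \tag{LC}$$

$$E(t)\text{ is convex}. \tag{CV}$$

The frozen distance decay (FD) and the velocity–distance bound (VD) come from [11]. **If $R$ and $r$ are finite, (VD) and (LC) hold automatically**, with $\ell=\max\{\kappa,\ell_K\}$ and $K=B_{R+r}$.

Condition (FD) implies $\|f(t,z)\|\ge\kappa d_{E(t)}(z)$ on $\Omega(t)$. Thus $\mathbf d$ is locally integrable along any solution with $x(t)\in\Omega(t)$. If (FD) and (VD) hold with $R=r=\infty$ and $\ell\equiv L$, then $\|f(t,z)\|\le L\|z\|+(L/\kappa)\|f(t,0)\|$, so all solutions are global.

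We now describe the motion. For $s\le t$, put
$$U(s,t)=\int_s^tu,\qquad F(s,t)=E(s)+U(s,t),$$
with the convention that $E(s)=E(t_0)$ and $u(s)=0$ for $s<t_0$. The *retraction* and the *mean speed at resolution $h>0$* are

$$\delta(s,t)=\sup_{z\in B_R}\bigl(d_{E(t)}(z)-d_{F(s,t)}(z)\bigr)_+,\qquad v_h(t)=\frac2{h^2}\int_{t-h}^t\delta(s,t)\,ds. \tag{2.3}$$

Both may be infinite. When $R=\infty$,

$$\delta(s,t)=\sup_{p\in E(s)}d_{E(t)}\bigl(p+U(s,t)\bigr). \tag{2.4}$$

Throughout, $k(\sigma)=\frac2h(1-\sigma/h)_+$ for $\sigma\ge0$. This kernel has integral one.

**Remark 2.1 (Comparison with a speed).** A speed in the sense of [11] is a nonnegative $v_{E,R}\in L^1_{\rm loc}$ such that $|d_{E(t)}-d_{E(s)}|\le\int_s^tv_{E,R}$ on $B_R$. If one exists, put $g=v_{E,R}+\|u\|$, extended by zero before $t_0$. Then $\delta(s,t)\le\int_s^tg$, and Fubini's theorem gives

$$v_h(t)\le\int_{t-h}^tk(t-s)g(s)\,ds. \tag{2.5}$$

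In particular, $\|v_h\|_{L^1}\le\|g\|_{L^1}$.

**Lemma 2.2 (Nearest-point form of the decay).** *Assume (FD). For almost every $t$ and every $y\in\Omega(t)\setminus E(t)$, the inequality*
$$\langle f(t,y),y-q\rangle\le-\kappa\|y-q\|^2$$
*holds for some $q\in P_{E(t)}(y)$. If $y$ is interior to $\Omega(t)$, it holds for every $q\in P_{E(t)}(y)$.*

*Proof.* The first claim follows from (2.2). For the second, let $q\in P_{E(t)}(y)$. For small $\sigma>0$, the point $y-\sigma(y-q)$ lies in $\Omega(t)$ and has $q$ as its only nearest point. Apply the first claim there, let $\sigma\to0$, and use the continuity of $f(t,\cdot)$. ∎

## 3. Averaged Lyapunov Analysis and Dissipation Estimates

Since $\mathbf d$ may be discontinuous, we do not differentiate it. We differentiate a weighted mean of the distances to recent equilibrium sets. The first lemma isolates this computation.

**Lemma 3.1 (Window averaging).** *Let $h,c>0$. Let $w(s,t)\ge0$ be defined for $t_0\le t\le T$ and $s\le t$, and be measurable in $s$, with $w(s,t)=w(t_0,t)$ for $s\le t_0$. Suppose that $\phi(t)=w(t,t)$ is integrable, that $|w(s,t')-w(s,t)|\le\int_t^{t'}m$ for $t\le t'$ and one integrable function $m$, and that*
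$$G(s,t):=w(s,t)-\phi(t)+c\,\delta(s,t)\ge0.$$
*Suppose also that, for almost every $t$ and all $s\in[t-h,t]$, the upper right derivative in $t$ satisfies*

$$\partial_t^+w(s,t)\le-\alpha(t)\phi(t)+\frac{G(s,t)}{2h}+c\,\beta(t)\delta(s,t), \tag{3.1}$$

*where $\alpha,\beta$ are integrable, $2h\alpha\le1$ and $\beta\ge0$. Then, for every $t\in[t_0,T]$,*

$$\phi(t)\le e^{-\int_{t_0}^t\alpha}\phi(t_0)+c\,h\,v_h(t)+c\int_{t_0}^te^{-\int_s^t\alpha}\bigl(1+h\beta(s)+h\alpha_-(s)\bigr)v_h(s)\,ds.$$

*Proof.* We may assume that the right-hand side is finite at the time considered. Set
$$W(t)=\int_{t-h}^tk(t-s)w(s,t)\,ds,\qquad \Gamma(t)=\frac2{h^2}\int_{t-h}^tG(s,t)\,ds.$$
Then $W(t_0)=\phi(t_0)$. Since $W-\phi=\int k\,(G-c\delta)\,ds$ and $0\le k\le2/h$, we have

$$W-h\Gamma\le\phi\le W+c\,h\,v_h. \tag{3.2}$$

For each $s$, the map $t\mapsto k(t-s)w(s,t)$ is absolutely continuous on $[\max\{s,t_0\},T]$. Write it as its initial value plus the integral of its derivative, and integrate in $s$. Fubini's theorem shows that $W$ is absolutely continuous and that, almost everywhere,
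$$\dot W=\frac2{h^2}\int_{t-h}^t\bigl(\phi(t)-w(s,t)\bigr)\,ds+\int_{t-h}^tk(t-s)\,\partial_tw(s,t)\,ds.$$
The first term equals $cv_h-\Gamma$. By (3.1), the second is at most $-\alpha\phi+\Gamma/2+ch\beta v_h$.

Where $\alpha\ge0$, (3.2) gives $-\alpha\phi\le-\alpha W+\Gamma/2$. Where $\alpha<0$, it gives $-\alpha\phi\le-\alpha W+ch\alpha_-v_h$. In both cases,
$$\dot W\le-\alpha W+c(1+h\beta+h\alpha_-)v_h.$$
Grönwall's inequality and the upper bound in (3.2) finish the proof. ∎

The next lemma supplies (3.1). The time is frozen and omitted from the notation.

**Lemma 3.2 (Decay of the distance to another set).** *Assume that (FD), (VD), and either (LC) or (CV) hold at the time considered. Let $d=d_E(x)$, let $0<\tau\ell\le\frac12$, and suppose that $\overline{\mathbb B}(x,\tau\ell d)\subset\Omega$. If $F$ is a nonempty closed set, $\delta\ge0$, and $d_E\le d_F+\delta$ on $B_R$, then*

$$D^+d_F(x;f(x))\le-(\kappa-3\tau\ell^2)\,d+\frac{d_F(x)-d+\delta}{\tau}+4\ell\delta. \tag{3.3}$$

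*Proof.* If $d=0$, then $f(x)=0$ and the claim is clear. Let $d>0$, and put $\varepsilon=\tau\ell$ and $y=x-\tau f(x)$. By (VD), $\|y-x\|\le\varepsilon d$. Hence $y\in\Omega$ and $d_y:=d_E(y)\ge d/2$.

*Step 1: a backward step increases the distance.* We claim that

$$d_y\ge(1+\kappa\tau-2\varepsilon^2)\,d. \tag{3.4}$$

Under (CV), the function $d_E$ is convex, so $(d-d_y)/\tau\le D^+d_E(x;f(x))\le-\kappa d$, which gives (3.4).

Under (LC), choose $q\in P_E(y)$ as in Lemma 2.2. Then
$$\|y-q+\tau f(y)\|\le d_y\sqrt{1-2\kappa\tau+\varepsilon^2}\le d_y\bigl(1-\kappa\tau+\tfrac12\varepsilon^2\bigr).$$
Also $x-q=y-q+\tau f(x)$ and $\tau\|f(x)-f(y)\|\le\varepsilon^2d$. Therefore
$$(1-\varepsilon^2)\,d\le d_y\bigl(1-\kappa\tau+\tfrac12\varepsilon^2\bigr).$$
Using $1/(1-\sigma)\ge1+\sigma$ for $\sigma<1$, and $\kappa\tau\le\frac12$, we obtain
$$d_y\ge(1-\varepsilon^2)\bigl(1+\kappa\tau-\tfrac12\varepsilon^2\bigr)d\ge(1+\kappa\tau-2\varepsilon^2)d.$$

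*Step 2: the case $a:=d_F(x)\ge d/2$.* Take $p\in P_F(x)$ and $e=(x-p)/a$. Then $D^+d_F(x;f(x))\le\langle e,f(x)\rangle$. Moreover,
$$d_y-\delta\le\|y-p\|\le a-\tau\langle e,f(x)\rangle+\frac{\tau^2\|f(x)\|^2}{2a}\le a-\tau\langle e,f(x)\rangle+\varepsilon^2d.$$
Combining this with (3.4) gives (3.3), even without its last term.

*Step 3: the case $a<d/2$.* Here $\delta\ge d-a>d/2$. Hence
$$D^+d_F(x;f(x))\le\ell d\le-\kappa d+2\ell d\le-\kappa d+4\ell\delta.$$
The middle term of (3.3) is nonnegative, so (3.3) follows. ∎

## 4. Stability, Tracking, and Robustness

We say that a solution has *margin* $\theta\in(0,\frac12]$ on an interval if
$$\overline{\mathbb B}\bigl(x(t),\theta\,\mathbf d(t)\bigr)\subset\Omega(t)$$
at every time of that interval. This is no restriction when $R=r=\infty$.

### 4.1 Tracking from frozen distance decay at finite resolution

**Theorem 4.1 (Tracking without an equilibrium speed).** *Assume (FD), (VD), and either (LC) or (CV). For finite $R$ and $r$, this amounts to (FD) alone. Let $x$ solve (P) on $[t_0,T]$ with margin $\theta$. For $h>0$, define*
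$$\kappa_h(t)=\begin{cases}\kappa-6h\ell(t)^2,&2h\ell(t)\le\theta,\\ -\ell(t),&\text{otherwise.}\end{cases}$$
*Then, for every $t\in[t_0,T]$,*

$$\mathbf d(t)\le e^{-\int_{t_0}^t\kappa_h}\mathbf d(t_0)+h\,v_h(t)+\int_{t_0}^te^{-\int_s^t\kappa_h}\bigl(1+6h\ell(s)\bigr)v_h(s)\,ds. \tag{4.1}$$

*In particular, if $\ell\equiv L$, $\theta=\frac12$ and $h\le\kappa/(12L^2)$, then*

$$\mathbf d(t)\le e^{-\kappa(t-t_0)/2}\,\mathbf d(t_0)+h\,v_h(t)+\frac32\int_{t_0}^te^{-\kappa(t-s)/2}v_h(s)\,ds. \tag{4.2}$$

*Proof.* *Step 1: the distances to past sets.* Put $w(s,t)=d_{F(s,t)}(x(t))$, so that $\phi=\mathbf d$. Since $x(t)\in B_R$, (2.3) gives $G\ge0$ with $c=1$. For $t'\ge t$, the input cancels:
$$w(s,t')=d_{F(s,t)}\Bigl(x(t)+\int_t^{t'}f(\sigma,x(\sigma))\,d\sigma\Bigr).$$
We may therefore take $m(t)=\|f(t,x(t))\|$ in Lemma 3.1. At each Lebesgue point $t$ of $f(\cdot,x(\cdot))$, and for all $s\le t$,
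$$\partial_t^+w(s,t)=D^+d_{F(s,t)}\bigl(x(t);f(t,x(t))\bigr).$$

*Step 2: dissipation.* If $2h\ell(t)\le\theta$, Lemma 3.2 with $\tau=2h$ gives (3.1) with $\alpha=\kappa_h$ and $\beta=4\ell$. At the remaining times, (3.1) follows from $\partial_t^+w\le\ell\,\mathbf d=-\kappa_h\mathbf d$.

*Step 3: averaging.* We have $2h\kappa_h\le1$ and $|\kappa_h|\le\frac32\ell$. Thus $1+h\beta+h\alpha_-\le1+6h\ell$, and Lemma 3.1 gives (4.1). Under the last set of hypotheses, $2hL\le\frac16$, $\kappa_h\ge\kappa/2$ and $1+6hL\le\frac32$. This proves (4.2). ∎

The speed estimate of [11] is a limiting case.

**Corollary 4.2 (The limit of infinite resolution).** *Let $R,r<\infty$, assume (FD), and suppose that a speed $v_{E,R}$ exists. If $\|x(t)\|<R$ and $\mathbf d(t)<r$ on $[t_0,T]$, then (1.1) holds there.*

*Proof.* The existence of a speed makes $\mathbf d$ continuous, so $x$ has a positive margin. Let $h\to0$ in (4.1). By dominated convergence, $\kappa_h\to\kappa$ in $L^1([t_0,T])$. By (2.5), $hv_h(t)\le2\int_{t-h}^tg$, which tends to zero uniformly. Finally, the right-hand side of (2.5) tends to $g$ in $L^1([t_0,T])$. ∎

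### 4.2 Tracking under the velocity–distance bound

We next ask whether a constant in (VD) suffices, with neither convexity nor a uniform Lipschitz bound. The answer depends on the ratio $L/\kappa$.

**Theorem 4.3 (Tracking below the threshold).** *Assume (FD) and (VD) with $\ell\equiv L<\sqrt2\,\kappa$. There are $\gamma,h_0>0$, depending only on $\kappa$ and $L$, such that every solution with margin $\frac12$ on $[t_0,T]$ satisfies*

$$\mathbf d(t)\le2e^{-\gamma(t-t_0)}\mathbf d(t_0)+3h\,v_h(t)+4\int_{t_0}^te^{-\gamma(t-s)}v_h(s)\,ds \tag{4.3}$$

*for $0<h\le h_0$ and $t_0\le t\le T$.*

*Proof.* Choose $\eta\in(0,\frac18]$ such that $\nu:=(1-\eta)\kappa/L>1/\sqrt2$. Put
$$\gamma=\tfrac12\kappa\nu(2\nu^2-1),\qquad h_0=\frac{\eta\gamma}{4L^2}.$$

*Step 1: a regularized distance.* For a nonempty closed set $A$, define $V_A\ge0$ by
$$V_A(x)^2=\max_y\bigl\{d_A(y)^2-\eta^{-1}\|y-x\|^2\bigr\}.$$
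The maximum exists because $\eta<1$. Let $y$ be a maximizer and $\xi=(y-x)/\eta$.

By (2.2), $\min_{q\in P_A(y)}\langle y-q,b\rangle\le\langle\xi,b\rangle$ for every $b$. Separation then gives $\xi\in y-\operatorname{co}P_A(y)$. Hence $\|\xi\|\le d_A(y)\le d_A(x)+\eta\|\xi\|$, and

$$d_A(x)\le V_A(x)\le d_A(y)\le\frac{d_A(x)}{1-\eta},\qquad\|y-x\|\le\tfrac17d_A(x). \tag{4.4}$$

Next, for every $b$,

$$-\frac{\|b\|^2}{\eta}\le V_A(x+b)^2-V_A(x)^2-2\langle\xi,b\rangle\le\frac{\|b\|^2}{1-\eta}. \tag{4.5}$$

For the lower bound, use $y$ as a competitor at $x+b$. For the upper bound, (2.1) shows that any competitor $y+b'$ has value at most
$$V_A(x)^2+2\langle\xi,b\rangle+\|b'\|^2-\eta^{-1}\|b'-b\|^2,$$
and $\|b'\|^2\le\|b\|^2/(1-\eta)+\|b'-b\|^2/\eta$.

By (4.4) and (4.5), $V_A$ is continuous, and where it is positive it has gradient $\xi/V_A$, of norm at most $\frac87$. In particular, $V_A$ is $2$-Lipschitz.

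Finally, let $A'$ be another nonempty closed set, and suppose that $d_A(y)\le d_{A'}(y)+\delta$ with $\delta\ge0$. Using $y$ as a competitor gives $V_{A'}(x)^2\ge V_A(x)^2-2\delta d_A(y)$. Together with (4.4), this yields

$$V_A(x)\le V_{A'}(x)+3\delta. \tag{4.6}$$

*Step 2: frozen decay of $V_E$.* Freeze a nonexceptional time, and let $x=x(t)$, $d=d_E(x)>0$ and $V=V_E(x)$. Let $y$ and $\xi$ correspond to $A=E$, and put $d_y=d_E(y)\ge d$.

By (4.4) and the margin, $y$ is interior to $\Omega$. Lemma 2.2, applied to all nearest points of $y$, gives $\langle f(y),\xi\rangle\le-\kappa d_y^2$. By (VD), it follows that $\|\xi\|\ge(\kappa/L)d_y$.

Choose $q\in P_E(x)$ as in Lemma 2.2. Two applications of (2.1) give
$$d^2\le d_y^2-2\eta\|\xi\|^2+\eta^2\|\xi\|^2,\qquad d_y^2\le d^2+2\eta\langle x-q,\xi\rangle+\eta^2\|\xi\|^2.$$
Adding them, we find
$$\langle x-q,\xi\rangle\ge(1-\eta)\|\xi\|^2\ge\nu d\,\|\xi\|.$$
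We also have $\langle x-q,-f(x)\rangle\ge\kappa d^2\ge\nu d\,\|f(x)\|$.

Thus $\xi$ and $-f(x)$ each make an angle of at most $\arccos\nu<\pi/4$ with $x-q$. The cosine of the angle between them is therefore at least $2\nu^2-1$. Since $\|f(x)\|\ge\kappa d\ge\kappa(1-\eta)V$ and $\|\xi\|\ge(\kappa/L)V$, we obtain

$$\langle f(x),\xi\rangle\le-2\gamma V^2. \tag{4.7}$$

*Step 3: comparison with a past set.* Let $F=F(s,t)$, $\delta=\delta(s,t)$, $a=V_F(x)$, $\tau=2h$ and $z=x-\tau f(x)$. We have $\tau L\le\frac1{32}$ and $\gamma\le L/2$. By (4.4), the maximizers defining $V_E(x)$ and $V_E(z)$ lie in $\overline{\mathbb B}(x,d/2)\subset B_R$. So (4.6) gives $V_E\le V_F+3\delta$ at both $x$ and $z$.

By (4.5), (4.7) and $\|f(x)\|\le LV$,
$$V_E(z)^2\ge\Bigl(1+4\gamma\tau-\frac{\tau^2L^2}{\eta}\Bigr)V^2\ge\bigl(1+\tfrac72\gamma\tau\bigr)V^2\ge\bigl(1+\tfrac32\gamma\tau\bigr)^2V^2.$$
If $a\ge V/2$, the upper bound in (4.5) gives
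$$V_F(z)\le a-\tau\langle\nabla V_F(x),f(x)\rangle+\tfrac87\tau^2L^2V,$$
and the last term is at most $\frac12\gamma\tau V$. If $a<V/2$, then $V<6\delta$, so that
$$D^+V_F(x;f(x))\le2LV\le-\gamma V+18L\delta.$$
In both cases,
$$D^+V_F(x;f(x))\le-\gamma V+\frac{a-V+3\delta}{2h}+18L\delta.$$
This inequality is trivial when $d=0$.

*Step 4: averaging.* Apply Lemma 3.1 to $w(s,t)=V_{F(s,t)}(x(t))$, with $c=3$, $\alpha=\gamma$ and $\beta=6L$. Its regularity hypotheses are checked as in Theorem 4.1, since $V_A$ is $2$-Lipschitz and commutes with translations. The inequality $G\ge0$ holds at every time by (4.6). Since $\mathbf d\le\phi\le\frac87\mathbf d$ and $3(1+6hL)\le4$, we obtain (4.3). ∎

**Proposition 4.4 (The threshold is optimal).** *For every $\kappa>0$ there is an unforced planar system that satisfies (FD) and (VD) globally, with $\ell\equiv\sqrt2\,\kappa$, and has the following properties:*

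1. *$E(t)=E_0+b(t)$, where $b$ is locally Lipschitz and $\|b(t)-b_\infty\|=O(t^{-2})$ for some $b_\infty$;*
2. *some bounded solution satisfies $\mathbf d(t)\to1$.*

*In particular, $v_h(t)=O(t^{-2})$ for every $h$, so no estimate of the form (4.3) holds.*

*Proof.* Take $t_0=2$ and $E_0=\{z:\min\{z_1,z_2\}\le0\}$, so that $d_{E_0}(z)=(\min\{z_1,z_2\})_+$. Let $\chi(\sigma)=\min\{1,\max\{-1,2\sigma-1\}\}$, and define
$$\varphi(t,z)=\kappa\,d_{E_0}(z)\Bigl(\chi\bigl(t^6(z_1-z_2)\bigr),\ \chi\bigl(t^6(z_2-z_1)\bigr)\Bigr).$$
This field is locally Lipschitz and satisfies $\|\varphi\|\le\sqrt2\,\kappa\, d_{E_0}$. If $0<z_1\le z_2$, its first component is $-\kappa z_1$, and the case $0<z_2\le z_1$ is symmetric. Hence its zero set is $E_0$, and (FD) holds.

Put $\zeta(t)=t^{-3}\sin t^3$ and $z(t)=(1+\zeta(t),1-\zeta(t))$. Define
$$x(t)=\int_2^t\varphi(s,z(s))\,ds,\qquad b=x-z,\qquad f(t,y)=\varphi(t,y-b(t)).$$
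Then $x$ solves $\dot x=f(t,x)$, and $\mathbf d(t)=1-|\zeta(t)|\to1$.

Outside the set $N=\{t:2t^3|\sin t^3|<1\}$, we have
$$\dot x=\kappa\bigl(\operatorname{sgn}(\sin t^3)-\zeta\bigr)(1,-1).$$
In the variable $t^3$, the part of $N$ near $j\pi$ has length $O(j^{-1})$. In the variable $t$, it therefore has length $O(j^{-5/3})$, and $N\cap[t,\infty)$ has measure $O(t^{-2})$. The improper integral $\int_t^\infty\operatorname{sgn}(\sin s^3)\,ds$ is $O(t^{-2})$ by the alternating series test. Also $\int_t^\infty|\zeta|=O(t^{-2})$. Since $\dot x$ is bounded, $x$ converges at the rate $O(t^{-2})$, and so does $b$. Finally, $\delta(s,t)\le\|b(t)-b(s)\|$. ∎

### 4.3 A necessary and sufficient condition

The three cases with uniform constants can now be treated together:

**(U)** Conditions (FD) and (VD) hold with $\ell\equiv L$, and at least one of (LC), (CV) and $L<\sqrt2\,\kappa$ holds.

Under (U), estimate (4.3) holds for solutions with margin $\frac12$. In the first two cases it follows from (4.2), with $\gamma=\kappa/2$ and $h_0=\kappa/(12L^2)$. Define the nonincreasing function
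$$\Delta(t)=\sup\{\delta(s,s'):t\le s\le s'\le s+1\}.$$

**Theorem 4.5 (Criterion for uniform tracking).** *Assume (U) with $R=\infty$. The following statements are equivalent.*

*(i) $\Delta(t)\to0$ as $t\to\infty$.*

*(ii) For each $\varepsilon>0$ there is $T$ such that every solution starting in $E(s)$ at a time $s\ge T$ exists on $[s,s+1]$ and satisfies $\mathbf d\le\varepsilon$ there.*

*(iii) There are $\gamma,\rho>0$, a time $T$ and a function $\psi(t)\to0$ such that every solution with $\mathbf d(s)\le\rho$ at a time $s\ge T$ exists on $[s,\infty)$ and satisfies*
$$\mathbf d(t)\le2e^{-\gamma(t-s)}\mathbf d(s)+\psi(t),\qquad t\ge s.$$

*If moreover $r=\infty$, these statements imply that $\mathbf d(t)\to0$ along every solution.*

*Proof.* For the equivalence, we may decrease $r$ and assume that it is finite. Clearly (iii) implies (ii).

Assume (ii), and let $\varepsilon<r$. For $s\ge T$, $p\in E(s)$ and $t\in[s,s+1]$, the solution with $x(s)=p$ gives
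$$d_{E(t)}\bigl(p+U(s,t)\bigr)\le\mathbf d(t)+\int_s^t\|f(\sigma,x(\sigma))\|\,d\sigma\le(1+L)\varepsilon.$$
By (2.4), this proves (i).

Assume (i). Put $h=\min\{h_0,1\}$ and $\rho=r/32$. Choose $T\ge t_0+1$ such that $(6+8/(\gamma h))\Delta(T-1)\le r/16$, and set
$$\psi(t)=6\Delta(t-1)+\frac8h\int_T^te^{-\gamma(t-\sigma)}\Delta(\sigma-1)\,d\sigma.$$
Then $\psi\le r/16$ on $[T,\infty)$, and $\psi(t)\to0$.

Let $x$ be a maximal solution on $[s,T_{\max})$ with $s\ge T$ and $\mathbf d(s)\le\rho$. With $s$ as the initial time, we have $v_h(t)\le2\Delta(t-1)/h$. As long as $\mathbf d<r/2$, the solution has margin $\frac12$. Then (4.3) gives the estimate in (iii), and in particular $\mathbf d\le r/8$.

Let $t_1$ be the supremum of the times $t<T_{\max}$ such that $\mathbf d<r/2$ on $[s,t]$, and suppose that $t_1<T_{\max}$. Choose $\sigma=s$ if $t_1=s$, and otherwise choose $\sigma<t_1$ close to $t_1$. For all $t$ from $\sigma$ to slightly beyond $t_1$, absolute continuity of the integral gives
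$$\mathbf d(t)\le\mathbf d(\sigma)+\int_\sigma^t\|f(\sigma',x(\sigma'))\|\,d\sigma'+\Delta(T)<r/2.$$
This contradicts the definition of $t_1$. Hence $t_1=T_{\max}$. The bound $\|\dot x\|\le Lr+\|u\|$ then gives $T_{\max}=\infty$, which proves (iii).

If $r=\infty$, all solutions are global and have margin $\frac12$. The last claim follows from (4.3), started at time $T$. ∎

**Remark 4.6 (Finite radius).** If (U) holds with finite $R$ and $r$, the same proof shows that $\Delta(t)\to0$ implies the estimate in (iii) for as long as $\|x(t)\|\le R-r$.

**Remark 4.7 (Individual solutions).** Uniformity cannot be dropped from the criterion in general. Let $E(t)$ alternate between $\{0\}$ and $[-1,1]$ on unit intervals, and let $f(t,x)=P_{E(t)}x-x$. All unforced solutions tend to $0$, although $\Delta\equiv1$.

It can be dropped when $E(t)=a(t)+S$ for a fixed linear subspace $S$. Projecting (P) onto $S^\perp$ shows that any solution with $x(t)\in\Omega(t)$ satisfies

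$$\delta(s,t)\le\mathbf d(s)+\mathbf d(t)+L\int_s^t\mathbf d. \tag{4.8}$$

For such sets, under (U) with $R=r=\infty$, one solution tracks if and only if all do, and this happens exactly when $\Delta(t)\to0$.

## 5. Sharp Gains and Convergence to a Point

### 5.1 The worst ultimate error

Let $L\ge\kappa>0$, and let $\omega:(0,\infty)\to(0,\infty)$ be concave and nondecreasing. Constant functions are allowed. With $R=r=\infty$, consider all unforced systems in $\mathbb R^n$ such that:

- (FD) holds;
- $f(t,\cdot)$ is $L$-Lipschitz on $\mathbb R^n$ for almost every $t$;
- $\delta(s,t)\le\omega(t-s)$ for $t_0\le s<t$.

Let $\mathcal E(\kappa,L,\omega)$ be the supremum of $\limsup_{t\to\infty}\mathbf d(t)$ over these systems and their solutions.

**Theorem 5.1 (Sharp tracking gain).** *For every $n\ge2$,*
$$\frac16\,\frac{L^2}{\kappa^2}\,\omega\Bigl(\frac{\kappa}{L^2}\Bigr)\le\mathcal E(\kappa,L,\omega)\le74\,\frac{L^2}{\kappa^2}\,\omega\Bigl(\frac{\kappa}{L^2}\Bigr).$$
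*The lower bound already holds for compact convex sets whose Hausdorff distances are bounded by $\omega(t-s)$.*

*Proof.* *Step 1: upper bound.* Take $h=\kappa/(12L^2)$. Since $v_h\le2\omega(h)/h$, estimate (4.2) gives
$$\limsup_{t\to\infty}\mathbf d(t)\le2\omega(h)+\frac{6\omega(h)}{\kappa h}\le74\frac{L^2}{\kappa^2}\,\omega\Bigl(\frac\kappa{L^2}\Bigr).$$

For the lower bound, it suffices to work in $\mathbb R^2=\mathbb C$, since further coordinates can obey $\dot x_j=-\kappa x_j$. We use the following consequence of concavity and monotonicity:

$$\omega(h_1)\min\{\sigma/h_1,1\}\le\omega(\sigma),\qquad\sigma,h_1>0. \tag{5.1}$$

*Step 2: the case $L^2\ge2\kappa^2$.* Put
$$\beta=\sqrt{L^2-\kappa^2},\qquad c=\frac{2\kappa}\beta,\qquad h_1=\frac{2\kappa}{\beta^2},\qquad\rho=\frac{\omega(h_1)}{\kappa h_1}.$$
Let $K$ be the convex hull of the closed unit disc and the point $1+ic$. Define
$$E(t)=\rho e^{i\beta t/2}K,\qquad f(t,x)=(-\kappa+i\beta)\bigl(x-P_{E(t)}x\bigr).$$
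The map $I-P_{E(t)}$ is nonexpansive, so $f(t,\cdot)$ is $L$-Lipschitz. Its zero set is $E(t)$, and (FD) holds with equality.

The support function of $K$ is $H(\vartheta)=\max\{1,j(\vartheta)\}$, where $j=\cos\vartheta+c\sin\vartheta$. Since $j^2+(j')^2=1+c^2$, we have $|j'|\le c$ wherever $j\ge1$. Thus $H$ is $c$-Lipschitz and $1\le H\le1+c^2/2$. The Hausdorff distance between $E(s)$ and $E(t)$ is therefore at most
$$\rho\min\bigl\{\tfrac12c\beta(t-s),\tfrac12c^2\bigr\}=\rho\kappa\min\{t-s,h_1\}\le\omega(t-s),$$
where the last step uses (5.1).

Since $K\subset\{\operatorname{Re}z\le1\}$, we have $P_K(2+ic)=1+ic$. Also $\frac{i\beta}2(2+ic)=-\kappa+i\beta$. Hence
$$x(t)=\rho e^{i\beta t/2}(2+ic)$$
is a solution, and $\mathbf d\equiv\rho$. Because $\kappa/L^2\le h_1\le4\kappa/L^2$, we get $\rho\ge\frac14(L/\kappa)^2\omega(\kappa/L^2)$.

*Step 3: the case $L^2<2\kappa^2$.* Let $a(t)=\frac12\omega(2/\kappa)e^{i\kappa t}$ and $f(t,x)=-\kappa(x-a(t))$. By (5.1) with $h_1=2/\kappa$, we have $|a(t)-a(s)|\le\omega(t-s)$. The solution $x=a/(1+i)$ satisfies
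$$\mathbf d\equiv\frac{\omega(2/\kappa)}{2\sqrt2}\ge\frac16\frac{L^2}{\kappa^2}\,\omega\Bigl(\frac\kappa{L^2}\Bigr).\qquad∎$$

**Remark 5.2 (Hölder motion).** For $\omega(\sigma)=M\sigma^p$ with $0\le p\le1$, the worst error has order
$$M\kappa^{p-2}L^{2-2p}.$$
For $p=1$, this is the gain $M/\kappa$ in (1.1). For $p<1$, the dependence on $L$ is unavoidable.

For $p=0$, the amplification $(L/\kappa)^2$ is an effect of nonisolated equilibria. Indeed, for a single equilibrium that stays in $B_M$, we have $\langle f(t,x),x\rangle\le-\kappa\mathbf d^2+LM\mathbf d$. Hence $\limsup\|x\|\le(1+L/\kappa)M$, and the ultimate error is at most $(2+L/\kappa)M$.

### 5.2 Finite length

The finite-length theorem [11, Theorem 5.7] assumes that $v_{E,R}+\|u\|$ is integrable. Under (U), this can be replaced by the integrability of $v_h$, which is weaker by Remark 2.1.

**Theorem 5.3 (Finite length without an integrable speed).** *Assume (U), and let $x$ be a global solution with margin $\frac12$. Let $\gamma$ and $h_0$ be as in (4.3). If $v_h\in L^1([t_0,\infty))$ for some $h\le h_0$, then*

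$$\int_{t_0}^\infty\|\dot x-u\|\le L\int_{t_0}^\infty\mathbf d\le L\Bigl[\frac2\gamma\,\mathbf d(t_0)+\Bigl(3h+\frac4\gamma\Bigr)\|v_h\|_{L^1}\Bigr]. \tag{5.2}$$

*In that case, $x$ has finite length if $u\in L^1$, and it converges to a point $x_\infty$ whenever $U(t_0,t)$ converges. If, in addition, $d_{E(t)}\to d_{E_\infty}$ pointwise for a nonempty closed set $E_\infty$, then $x_\infty\in E_\infty$.*

*Conversely, if the sets $E(t)$ are translates of one linear subspace and $\dot x-u\in L^1$, then $v_h\in L^1$ for every $h>0$.*

*Proof.* Integrating (4.3) and using (VD) gives (5.2). Thus $x(t)-U(t_0,t)$ has finite length and converges. Since $\mathbf d$ is integrable, there are times $t_j\to\infty$ with $\mathbf d(t_j)\to0$. Then $d_{E(t_j)}(x_\infty)\to0$, which gives $x_\infty\in E_\infty$.

For the converse, $\kappa\mathbf d\le\|\dot x-u\|$ shows that $\mathbf d\in L^1$. Insert (4.8) into (2.3) and apply Fubini's theorem. ∎

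The solution in Proposition 4.4 has infinite length, although $v_h\in L^1$. Hence the threshold $\sqrt2$ is optimal for Theorem 5.3 as well.

## 6. Examples and Application

In this section $u=0$.

### 6.1 An oscillating target

Let $E(t)=\{a(t)\}$, and let $f$ be any Carathéodory field such that
$$\langle f(t,x),x-a(t)\rangle\le-\kappa\|x-a(t)\|^2,\qquad\|f(t,x)\|\le L\|x-a(t)\|.$$
By Remark 4.7, the solutions track if and only if
$$\sup_{0\le\sigma\le1}\|a(t+\sigma)-a(t)\|\to0.$$
This covers the target $a(t)=\sin(t^2)/t$, whose speed has unit averages tending to $4/\pi$. In [11], that target lies outside the scope of the tracking condition, and it is handled for one linear field by solving the equation.

### 6.2 Allocation with rough demand and weights

Consider the model of [11, Section 6.3],
$$\dot x=-a(t)\bigl(\langle w(t),x\rangle-D(t)\bigr),\qquad\|w\|=1,\quad\langle w,a\rangle\ge\kappa,\quad\|a\|\le L.$$
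We assume only that the data are measurable and that $D$ is bounded. Condition (U) holds globally, and on $B_R$,
$$\delta(s,t)\le R\|w(t)-w(s)\|+|D(t)-D(s)|.$$
A bounded solution has margin $\frac12$ for $r=\infty$ and large $R$. By (4.2), it tracks whenever the oscillations of $w$ and $D$ over unit windows tend to zero. By Theorem 5.3, it has finite length whenever $\|w-w_\infty\|+|D-D_\infty|\in L^1$ for some constants $w_\infty,D_\infty$. Neither conclusion requires bounded variation.

### 6.3 A nonconvex set in Brownian motion

Let $b$ be a standard planar Brownian motion, and let $c_1,c_2\ge\kappa$ be deterministic measurable gains with $c_1^2+c_2^2\le L^2$. Consider
$$\dot x=-\bigl(\min\{x_1-b_1(t),\,x_2-b_2(t)\}\bigr)_+\,(c_1(t),c_2(t)),$$
with deterministic initial state. The zero set is the complement of a moving open quadrant, and almost surely it has no speed. Conditions (FD), (VD) and (LC) hold globally along every path. Moreover,
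$$\mathbb E\,\delta(s,t)\le\mathbb E\|b(t)-b(s)\|\le\sqrt{2(t-s)}.$$
Taking expectations in (4.2) with $h=\kappa/(12L^2)$ gives
$$\limsup_{t\to\infty}\mathbb E\,\mathbf d(t)\le31\,L\kappa^{-3/2}.$$

## 7. Conclusion

Under frozen distance decay and a uniform Lipschitz bound, tracking is governed by how far the equilibrium sets retreat over finite windows, and the decisive window has length $\kappa/L^2$. With only a velocity–distance bound, window estimates persist for convex sets. For arbitrary closed sets, they are guaranteed precisely when $L/\kappa<\sqrt2$.

We have not optimized the constants in Theorem 5.1. It would be interesting to determine the exact gain, and to find the corresponding time scale for gradient fields.
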